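# Zero-Violation Safety From Exact Instantaneous Histories For Unknown Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ray, Nakahira and Kar showed that an arbitrarily short history suffices to keep a control-affine system with unknown drift safe, provided that the input matrix has full row rank, known singular vectors, and singular values in known ranges. We remove all three conditions. One policy works for every locally Lipschitz system whose barrier inequality is strictly feasible in a given closed convex action set with nonempty interior. It reads noise-free barrier values and its own actions over an arbitrarily short window, and it is given no model, sign or bound. As long as the state stays bounded, it enforces the inequality at every positive time, even from the boundary and across abrupt changes of the dynamics. It also stays within any prescribed distance of a model-based minimum-norm filter. Its corrections are not Lipschitz in time, and we prove that this is unavoidable for deterministic policies with two or more unconstrained inputs. For a fixed system with one regular barrier and compact safe and action sets, the policy keeps all interior states safe exactly when some model-based controller can.

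## I. Introduction

A controller that must never violate a constraint cannot wait for a model to be learned. Ray, Nakahira and Kar [1] asked how little information such a controller needs. Their main theorem [1, Thm. III.2] concerns $\dot x=f(x)+g(x)u$ with unknown $f$. It states that a policy using an instantaneous history makes a superlevel set of a barrier function forward invariant and brings the state back to it from outside. The theorem asks much of $g$. This matrix must have full row rank, its singular vectors must be known at every instant, and its singular values must lie in known intervals.

This leaves three questions.

1. Prior knowledge: Can all knowledge of $g$ be dropped without lengthening the history?
2. Achievable performance: How close can such a policy come to a controller that has the model?
3. Fundamental limits: What must be paid for this performance?

We add to the action a small dither that is rougher than any Lipschitz function. The unknown coefficients are Lipschitz along a trajectory, so they cannot imitate the dither, and least squares over shrinking windows recovers them exactly. The amplitude of the dither is tied to the slack in the barrier inequality, so probing never violates it. For locally Lipschitz systems with noise-free measurements, the method has the following merits.

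1. *Safety and recovery without a model.* Whenever the barrier inequality is strictly feasible, it is enforced at all positive times for which the state stays bounded. Underactuation, convex action constraints, several barriers, boundary initial states and abrupt faults are allowed (Theorem 2).
2. *Nearly minimal intervention.* Under the same hypothesis, the action stays within $\epsilon$ of a model-based minimum-norm filter. Between faults and nominal switches, it can have any concave modulus of continuity weaker than Lipschitz. With two or more unconstrained inputs, no deterministic policy achieves this with Lipschitz actions (Theorem 1).
3. *A necessary and sufficient condition.* For a fixed system with one regular barrier and compact safe and action sets, all interior states are kept safe if and only if Nagumo's condition [2] holds, with no margin (Theorem 4).
4. *One sample at a time.* A second policy reads only the current barrier values, their derivatives and one stored action, once an arbitrarily short start-up has ended. From then on it enforces the inequality, for a fixed system with a bounded level set and strict feasibility in a layer around the boundary (Theorem 5).

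Like [1], we work in continuous time with exact measurements. Our first policy also needs unlimited bandwidth. We show that on a fixed system with a bounded level set its guarantee degrades only slightly under a small delay (Theorem 3). We do not treat noise.

**Related Work.** The closest earlier idea is the myopic control of Ornik et al. [3], which estimates the local dynamics from a few small perturbations of the action. The estimate is approximate, and a prescribed accuracy requires known bounds on the dynamics. Signal injection [4] likewise recovers the input gain of an output approximately. Boullé et al. [5] use nowhere differentiable inputs to identify coefficients of differential equations from one open-loop experiment. We need roughness to work inside a feedback loop, at every instant, when the action itself depends on the estimate.

Several works give safety guarantees when both $f$ and $g$ are unknown. Verginis et al. [6] assume known Lipschitz constants and a sufficiently small estimation error. Mesbah and Verginis [7] assume known Lipschitz constants and bounds, and obtain invariance when a robust barrier condition is feasible for the learned differential inclusion. Capone et al. [8] assume known kernel norm bounds and a known feasibility margin, and obtain safety with high probability from states away from the boundary. Lanza et al. [9] need no model, but require a positive definite input gain. Our hypothesis concerns only the true system, and the policy is given none of these constants or signs.

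We also use standard tools: the barrier quadratic program [10], its optimal-decay form [11], logarithmic barriers [12] and exponential barrier functions [13]. Our second policy combines the sweep through control directions from universal adaptive control [14], [15], the reciprocal gain of funnel control [16], and a dynamically defined action as in [17].

**Organization of the paper.** Section II states the problem. Section III gives the fundamental limit, the algorithms and their guarantees. Section IV applies the main theorem to reinforcement learning, and Section V concludes. The proofs and an example are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $(y)_+=\max\{y,0\}$, and $\dot z^-$ for a left derivative. Lie derivatives are denoted by $L_f$ and $L_g$. The letter $C$ denotes constants that may change from line to line.

## II. Model and Problem Statement

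**System model.** We consider
$$\dot x_t=f(x_t)+g(x_t)u_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathcal U\subseteq\mathbb R^p, \tag{1}$$
where $f$ and $g$ are locally Lipschitz and otherwise unknown. The set $\mathcal U$ is known, closed and convex, with nonempty interior. After shifting the input, we may assume that it contains the closed ball of radius $r>0$ about the origin.

A nominal controller proposes $\nu_t=u_{nom}(t,x_t)\in\mathcal U$, where $u_{nom}$ is locally Lipschitz. We call $(f,g,u_{nom})$ a *mode*. The mode may switch at unknown times $0=T_0<T_1<\cdots$, finitely many in each bounded interval. Mode $k$ is active on $(T_k,T_{k+1}]$, and mode $0$ also at time $0$. Mode $k$ may be chosen on the basis of everything up to $T_k$. This covers faults, as well as any random or history-dependent nominal controller whose output is sampled and held.

**Safety specifications.** Let $\phi=(\phi_1,\dots,\phi_m)$ be barrier functions with locally Lipschitz gradients. Put $z_t=\phi(x_t)$ and
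$$\mathcal S_c=\{x:\phi_i(x)\ge c\text{ for all }i\},\qquad a_i=\nabla\phi_i^\top f,\qquad B_i=\nabla\phi_i^\top g,$$
so that $\dot z=a+Bu$. Fix a threshold $\theta$ and a recovery rate $\eta\ge0$. The *barrier inequality* is
$$z_{i,t}\le\theta\ \Longrightarrow\ \dot z_{i,t}\ge\eta\qquad(i=1,\dots,m). \tag{2}$$
It makes $\mathcal S_\theta$ forward invariant. If $\eta>0$, it also makes $\mathcal S_\theta$ forward convergent, meaning that every global trajectory enters it in finite time and stays. A set with both properties is called forward persistent [1].

Our hypothesis is that (2) can be met strictly. We say that **condition (F)** holds at $x$ if
$$\exists u\in\mathcal U:\quad a_i(x)+B_i(x)u>\eta\quad\text{for all } i \text{ with }\phi_i(x)\le\theta. \tag{F}$$
In [1], $m=1$, the action is unconstrained, $g$ has full row rank, and $\nabla\phi\neq0$ wherever a correction is applied. Then $B\ne0$ on $\{\phi\le\theta\}$, so (F) holds everywhere for every $\eta$.

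**Problem statement and design objectives.** For $\delta>0$, let $I(t,\delta)$ consist of $z$ on $[(t-\delta)_+,t]$ and $u$ on $[(t-\delta)_+,t)$. We seek a policy
$$u_t=u\big(t,\nu_t,I(t,\delta)\big). \tag{3}$$
A *closed-loop solution* consists of a measurable, locally bounded $u$ and a locally absolutely continuous $x$ that satisfy (1) almost everywhere and (3) everywhere.

We compare the policy with a filter that knows the model. For data $q=(\nu,z,a,B)$ and $(u,\zeta)\in\mathcal U\times\mathbb R$, define the slacks
$$\Delta_i(q;u,\zeta)=a_i+B_iu+\zeta\,(z_i-\theta)_+-\eta .$$
Let $\mathcal D$ be the open set of data for which all slacks can be made positive. The true data at $x$ lie in $\mathcal D$ exactly when (F) holds at $x$, because a large $\zeta$ handles every $i$ with $z_i>\theta$. On $\mathcal D$, let
$$(K^0,\zeta^0)=\arg\min\big\{\tfrac12\|u-\nu\|^2+\tfrac12\zeta^2:\ u\in\mathcal U,\ \Delta_i\ge0\ \text{for all } i\big\}. \tag{4}$$
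Fix a layer width $\rho>0$ and put $\chi(z)=\min\{1,(2-2(\min_iz_i-\theta)/\rho)_+\}$. Thus $\chi=1$ when $\min_iz_i\le\theta+\rho/2$, and $\chi=0$ when $\min_iz_i\ge\theta+\rho$. The *model-based filter* is
$$u^*(t,x)=(1-\chi)\nu+\chi K^0,$$
evaluated at the true data. For $m=1$ and $\phi(x)\le\theta$, it is the action closest to $\nu$ that satisfies (2).

Two conventions differ from [1], and both are needed.

First, the policy may act in a layer of width $\rho$ above the threshold. Suppose that $m=1$, $\eta>0$, and the nominal action points strictly outward at a boundary point. A trajectory from that point that obeys (2) and follows the nominal controller on $\{\phi>\theta\}$ can neither rise above $\theta$, fall below it, nor stay at it.

Second, the action may jump immediately after time $0$ and after a switch. An action that is right-continuous at time $0$ is committed before any data arrive. The proof of [1, Thm. III.1] then gives a drift that carries a boundary state out of the safe set.

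## III. Safe Control Algorithm

We begin with the limit that dictates the design. Its proof is in Appendix B.

**Theorem 1 (Fundamental limit).** *Let $m=1$, $p\ge2$, $\mathcal U=\mathbb R^p$, $\eta>0$, $\epsilon>0$ and $u_{nom}=0$. Let $\mathcal P$ be the class of non-switching systems with $B\ne0$ on $\{\phi\le\theta\}$. Consider a deterministic policy, which may read the entire past of the state and action. Suppose that on every system in $\mathcal P$, each of its closed-loop solutions satisfies (2) and $\|u_t-u^*(t,x_t)\|\le\epsilon$ almost everywhere. Then along any such solution, $u$ is not Lipschitz on any open interval throughout which $z_t<\theta$ and $\|u^*(t,x_t)\|>\epsilon$.*

The proof changes $g$ only by rotating the inputs. The limit therefore persists when the singular values and left singular vectors of $g$ are known.

We now show that any weaker regularity suffices. Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(h)/h\to\infty$ as $h\downarrow0$. One example is $\omega(h)=h\log(e+1/h)$.

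*The dither.* Choose $h_1\le\delta$ and then $h_2,h_3,\dots>0$ so small that the amplitudes $A_n=n!\,h_n$ satisfy
$$A_n\le2^{-n}\min\{r,\omega(h_n)\},\qquad A_{n+1}\le A_n/(n+1)\qquad(n\ge1). \tag{5}$$
Put
$$w_t=\sum_{n\ge1}A_n\Gamma(t/h_n),\qquad \Gamma(s)=p^{-1/2}(\sin2\pi s,\sin4\pi s,\dots,\sin2\pi ps)^\top. \tag{6}$$

*The estimator.* For $h_n<t$, let $\langle\cdot\rangle_n$ denote the mean over $[t-h_n,t]$, and put $\bar u_n=\langle u\rangle_n$. Define
$$M_n=\big\langle(u-\bar u_n)(u-\bar u_n)^\top\big\rangle_n,\quad \hat B_n=\big\langle\dot z\,(u-\bar u_n)^\top\big\rangle_nM_n^{-1},\quad \hat a_n=\langle\dot z\rangle_n-\hat B_n\bar u_n. \tag{7}$$
Let $\sigma_n^2$ be the smallest eigenvalue of $M_n$. We say that *the test passes at $t$* if $t>0$ and $\sigma_n/h_n\to\infty$. In that case $(\hat a_n,\hat B_n)$ converges by Lemma 4, and we call the limit $(\hat a,\hat B)$.

*The correction.* Given a tolerance $\epsilon>0$, put $\mu=\epsilon^2/(4m)$. For $q\in\mathcal D$, let
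$$(K^\mu,\zeta^\mu)=\arg\min_{u\in\mathcal U,\ \zeta\in\mathbb R}\ \tfrac12\|u-\nu\|^2+\tfrac12\zeta^2-\mu\sum_i\log\Delta_i(q;u,\zeta). \tag{8}$$
With $R=\|K^\mu\|+r$, define
$$\lambda=\min\Big\{1,\ \frac{\epsilon}{2R},\ \min_i\frac{\Delta_i(q;K^\mu,\zeta^\mu)}{2R(1+\|B_i\|)}\Big\},\qquad u_{corr}(q,w)=(1-\lambda)K^\mu+\lambda w. \tag{9}$$

> **Algorithm 1: Safety and recovery without a model**
>
> **Input:** $\mathcal U$. **Hyper-parameters:** $\theta,\eta,\rho,\epsilon,\delta,\omega$.
>
> At every time $t\ge0$:
> 1. Read $z_t$ and $\nu_t$, and compute $\chi=\chi(z_t)$. If $\chi=0$, play $\nu_t$.
> 2. Otherwise, if the test passes at $t$ and $\hat q=(\nu_t,z_t,\hat a,\hat B)\in\mathcal D$, play $(1-\chi)\nu_t+\chi\,u_{corr}(\hat q,w_t)$.
> 3. Otherwise, play $(1-\chi)\nu_t+\chi w_t$.

The algorithm has the form (3). It uses neither the state nor a formula for $\phi$.

**Theorem 2 (Forward persistence of Algorithm 1).** *Let $c\le\theta$ and $x_0\in\mathcal S_c$, and suppose that (F) holds on $\mathcal S_c$ for every mode. Then Algorithm 1 has a unique maximal closed-loop solution. It is global unless $\|x_t\|\to\infty$ in finite time, and in particular it is global if $\mathcal S_c$ is bounded. On its interval of existence:*

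1. *For every $t>0$ and every $i$ with $z_{i,t}\le\theta$, we have $\dot z^-_{i,t}>\eta$. Moreover,*
$$\phi_i(x_t)\ge\min\{\theta,\ \phi_i(x_0)+\eta t\}\qquad\text{for all } i \text{ and all } t\ge0. \tag{10}$$
2. *We have $u_t\in\mathcal U$, and $\|u_t-u^*(t,x_t)\|\le\epsilon$ for every $t>0$. Also $u_t=\nu_t$ whenever $x_t\in\mathcal S_{\theta+\rho}$.*
3. *On each compact subinterval of $(T_k,T_{k+1}]$, we have $\|u_t-u_s\|\le C\omega(|t-s|)$.*

The proof is in Appendix A. By (10), the set $\mathcal S_\theta$ is forward invariant, boundary included. For this conclusion we may take $c=\theta$, so that (F) is needed only where some $\phi_i$ equals $\theta$. If $\eta>0$, a global solution lies in $\mathcal S_\theta$ from time $(\theta-c)/\eta$ on.

The next corollary covers the continuously differentiable barriers allowed in [1], as well as barriers of higher relative degree. It is proved in Appendix C.

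**Corollary 1.**

*(a) Suppose that the state is measured and that $\phi$ is known but only continuously differentiable. Then Theorem 2 holds for a variant of Algorithm 1 that reads $x$ in place of $z$.*

*(b) Let $m=1$, and let $f,g,\phi$ be smooth and non-switching. Suppose that $L_gL_f^k\phi\equiv0$ for $0\le k\le\ell-2$, where $\ell\ge2$ is known. Put $\psi_0=\phi-\theta$ and $\psi_{k+1}=L_f\psi_k+\psi_k$. Suppose that $\psi_k(x_0)\ge0$ for all $k<\ell$, and that $\psi_{\ell-1}$ satisfies (F) on its zero set with threshold and rate $0$. Feed Algorithm 1 the signal $(d/dt+1)^{\ell-1}(z_t-\theta)$, with threshold and rate $0$ and any action at $t=0$. Then $\phi(x_t)\ge\theta$ as long as the solution exists.*

An instantaneous feedback loop can have a solution that no delayed implementation approaches. This does not happen here. In the *delayed loop* with delay $\tau>0$, we play $w_t$ for $t\le\tau$. For $t>\tau$, we run Algorithm 1 with the current $w_t$, but with $\nu$, $z$, the test and the estimates all taken at time $t-\tau$.

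**Theorem 3 (Delay).** *Let there be a single mode, with $u_{nom}$ independent of $t$. Let $c'<c\le\theta$, let $\mathcal S_{c'}$ be bounded, and let (F) hold on it. Then there are $C,\tau_0>0$, depending on the system, with the following property. For $0<\tau\le\tau_0$ and $x_0\in\mathcal S_c$, the delayed loop has a unique global solution, (2) holds for almost every $t>\tau$, and*
$$\phi_i(x_t)\ge\min\{\theta,\ \phi_i(x_0)-C\tau+\eta(t-\tau)_+\}.$$
*As $\tau\to0$, the trajectory converges to that of Theorem 2, uniformly on bounded intervals.*

In particular, the delayed loop has zero violation from $\mathcal S_{\theta+C\tau}$. The proof is in Appendix D.

For interior initial states, the strictness in (F) can also be removed. The following theorem is proved in Appendix E.

**Theorem 4 (The model is not needed).** *Let $m=1$ and $\eta=0$, and let $f,g$ not switch. Let $\mathcal U$ and $\mathcal S_\theta$ be compact, with $\nabla\phi\neq0$ on $\{\phi=\theta\}$. The following are equivalent.*

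1. *From every $x_0$ with $\phi(x_0)>\theta$, some measurable $\mathcal U$-valued action keeps the state in $\mathcal S_\theta$ forever.*
2. *Nagumo's condition $\max_{u\in\mathcal U}\,(a(x)+B(x)u)\ge0$ holds on $\{\phi=\theta\}$.*
3. *From every $x_0$ with $\phi(x_0)>\theta$, Algorithm 1 has a unique global solution, and $\phi(x_t)>\theta$ for all $t$.*

The policy of [1] reads one derivative sample and the last action, whereas Algorithm 1 reads a whole window, however short. Our second algorithm shows that no knowledge of $g$ is needed with the smaller data set either. It gives up closeness to $u^*$, boundary initial states and faults.

Let $v_0,v_1,\dots$ be dense in $\mathcal U$. Put $V(0)=0$, and put $V(n)=v_k$ when $n$ is an odd multiple of $2^k$. Interpolate linearly to obtain $V:[0,\infty)\to\mathcal U$. Let $\operatorname{sat}_L$ denote projection onto the closed ball of radius $L$ about the origin. For a start-up parameter $t_0>0$, define the weights
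$$\alpha_i=\min\Big\{1,\Big(1-\frac{2(z_{i,t}-\theta)}{\rho}\Big)_+\Big\}\cdot\min\Big\{1,\frac{t+\|z_t-z_0\|}{t_0}\Big\}.$$
These involve $z_0$ only until time $t_0$.

> **Algorithm 2: Safety and recovery from one sample**
>
> **Initialize:** the stored action $\xi_0=0$.
>
> At every time $t\ge0$:
> 1. Play $u_t=(1-\chi(z_t))\nu_t+\chi(z_t)\xi_t$.
> 2. Compute $y_t=\min_i\,[\,1-\alpha_i+\alpha_i(\dot z_{i,t}-\eta)\,]$ and $N_t=1/y_t$.
> 3. Update $\dot\xi_t=N_t\big(\operatorname{sat}_{N_t^{1/4}}V((1+t)N_t)-\xi_t\big)$.

**Theorem 5 (One sample).** *Let $f,g$ not switch, and let the nominal action be bounded. Put $c=\min\{\theta,\min_i\phi_i(x_0)-t_0\}$. Suppose that $\mathcal S_c$ is bounded and that (F), with $\theta+\rho$ in place of $\theta$, holds on it. Then Algorithm 2 has a unique global solution. Along it, $u_t\in\mathcal U$, both $\xi$ and $\dot\xi$ are bounded, (2) holds for all $t\ge t_0$, and*
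$$\phi_i(x_t)\ge\min\{\theta,\ \phi_i(x_0)-t_0+\eta(t-t_0)_+\}. \tag{11}$$

If $\min_i\phi_i(x_0)>\theta$, any choice $t_0\le\min_i\phi_i(x_0)-\theta$ gives zero violation. The proof is in Appendix F.

## IV. Application to Safe Exploration for RL Algorithms

Suppose that a learner chooses $\nu^{(n)}\in\mathcal U$ at time $nT_s$, by any rule, and holds it for one period $T_s$. The guarantee of [1] for this setting holds in the limit $T_s\to0$. With Algorithm 1 running between decisions, it holds for every $T_s$.

**Corollary 2.** *Let $f,g$ not switch, let $\mathcal S_\theta$ be bounded, and let (F) hold on it. Choose the $h_n$ in (5) so that each $T_s/h_n$ is an integer. If $x_0\in\mathcal S_\theta$, then $x_t\in\mathcal S_\theta$ for all $t$. Moreover,*
$$x_{(n+1)T_s}=F\big(x_{nT_s},\nu^{(n)}\big)$$
*for one continuous map $F:\mathcal S_\theta\times\mathcal U\to\mathcal S_\theta$, which depends on neither $n$ nor the learner.*

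The filtered system is thus an ordinary Markov decision process with only safe states, and policy-gradient methods can be run on it unchanged. The proof is in Appendix C.

## V. Conclusion and Future Work

With exact measurements and a strictly feasible barrier inequality, an instantaneous history gives forward persistence without any knowledge of the drift or the input matrix, as long as the state stays bounded. It also reproduces a model-based filter to any accuracy, at the price of actions that just fail to be Lipschitz. Natural next steps are to quantify the effect of noise and limited bandwidth, and to treat several barriers without a feasibility margin.

## Appendix

### A. Proof of Theorem 2

**Lemma 1.** *Let $y$ be a real, locally absolutely continuous function with $\dot y\ge\eta\ge0$ almost everywhere on $\{y<\theta\}$. Then $y_t\ge\min\{\theta,y_s+\eta(t-s)\}$ for $s\le t$.*

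*Proof.* Suppose $y_t<\theta$. If $y\ge\theta$ somewhere on $[s,t]$, integrating from the last such time gives $y_t\ge\theta$, a contradiction. So $y<\theta$ on $[s,t]$, and integrating from $s$ gives the claim. ∎

**Lemma 2.** *The functions $K^\mu,\zeta^\mu,\lambda$ are locally Lipschitz on $\mathcal D$, with $\lambda>0$ and*
$$\|(K^\mu,\zeta^\mu)-(K^0,\zeta^0)\|\le\sqrt{m\mu}=\epsilon/2. \tag{12}$$
*For $\|w\|\le r$, the action $u_{corr}(q,w)$ lies in $\mathcal U$, is within $\epsilon$ of $K^0$, and satisfies $\Delta_i(q;u_{corr},\zeta^\mu)>0$ for all $i$.*

*Proof.* Write $v=(u,\zeta)$ and $\bar v=(\nu,0)$, and let $\Phi_q$ be the objective in (8). It is $1$-strongly convex on the open convex set where all slacks are positive.

Fix $q_0\in\mathcal D$ and a point of $\mathcal U\times\mathbb R$ whose slacks at $q_0$ are positive. For $q$ near $q_0$, the value of $\Phi_q$ at that point is at most some $C_0$. Since $\log\Delta_i\le C(1+\|v\|)$, the set $\{\Phi_q\le C_0\}$ is bounded and the slacks are bounded away from zero on it, uniformly for such $q$. Hence the minimizer exists and is unique.

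Let $v,v'$ be the minimizers for $q,q'$ in a small ball around $q_0$. The slacks $\Delta_i(q;v')$ are then also bounded away from zero, so $\|\nabla\Phi_q(v')-\nabla\Phi_{q'}(v')\|\le C\|q-q'\|$. The optimality conditions are $\nabla\Phi_q(v)\cdot(v'-v)\ge0$ and $\nabla\Phi_{q'}(v')\cdot(v-v')\ge0$. With strong convexity, they give
$$\|v'-v\|^2\le(\nabla\Phi_q(v')-\nabla\Phi_q(v))\cdot(v'-v)\le(\nabla\Phi_q(v')-\nabla\Phi_{q'}(v'))\cdot(v'-v).$$
Thus $\|v'-v\|\le C\|q-q'\|$. By (9), $\lambda$ is also locally Lipschitz, and it is positive.

Now let $v^0,v^\mu$ solve (4) and (8) for the same $q$. Since the slacks are affine in $v$, optimality gives
$$(v^\mu-\bar v)\cdot(v^0-v^\mu)\ge\mu\sum_i\Big(\frac{\Delta_i(q;v^0)}{\Delta_i(q;v^\mu)}-1\Big)\ge-m\mu,\qquad (v^0-\bar v)\cdot(v^\mu-v^0)\ge0.$$
Adding these inequalities proves (12).

Finally, $u_{corr}$ is a convex combination of points of $\mathcal U$, and $\|u_{corr}-K^\mu\|\le\lambda R\le\epsilon/2$. Replacing $K^\mu$ by $u_{corr}$ lowers the $i$-th slack by at most $\|B_i\|\lambda R$, which is at most half its value. ∎

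**Lemma 3.** *The dither satisfies $\|w_t\|\le r$ and $\|w_t-w_s\|\le2\pi p\,\omega(|t-s|)$. On every interval of length $h_n$, there is a constant vector $\bar w$ with*
$$\|w_s-\bar w-A_n\Gamma(s/h_n)\|\le(4\pi p+1)A_n/n .$$

*Proof.* We have $\|\Gamma\|\le1$ and $\|\Gamma(s)-\Gamma(s')\|\le2\pi p\min\{|s-s'|,1\}$. The first bound follows from (5). By concavity and monotonicity, $\omega(h_n)\min\{h/h_n,1\}\le\omega(h)$. So over a time $h$, the $n$-th term of (6) changes by at most $2\pi p\,2^{-n}\omega(h)$, and summing gives the second bound.

Over a time $h_n$, the terms with $k<n$ together change by at most
$$2\pi p\,h_n\sum_{k<n}k!\le4\pi p\,h_n(n-1)!=4\pi p\,A_n/n.$$
The terms with $k>n$ have total norm at most $A_n\sum_{j\ge1}(n+1)^{-j}=A_n/n$. ∎

The next two lemmas break the circularity between the action and the estimate. The first says that the estimator is correct whenever the test passes, whatever the action was.

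**Lemma 4.** *Let $(x,u)$ satisfy (1), with $u$ measurable and locally bounded. If the test passes at $t$, then $(\hat a_n,\hat B_n)\to(a(x_t),B(x_t))$ for the mode active at $t$.*

*Proof.* For large $n$, the window $[t-h_n,t]$ lies in one mode and $x$ is Lipschitz on it. Hence almost everywhere on the window,
$$\dot z_s=a(x_t)+B(x_t)u_s+e_s,\qquad\|e_s\|\le Ch_n,$$
with $C$ independent of $n$. By (7), $\hat B_n-B(x_t)=\langle e\,(u-\bar u_n)^\top\rangle_nM_n^{-1}$. For a unit vector $\beta$, the Cauchy–Schwarz inequality gives
$$\|(\hat B_n-B(x_t))\beta\|\le Ch_n\,(\beta^\top M_n^{-1}\beta)^{1/2}\le Ch_n/\sigma_n\to0.$$
Then $\hat a_n-a(x_t)=(B(x_t)-\hat B_n)\bar u_n+\langle e\rangle_n\to0$. ∎

The second says that the test passes however the policy alternates between two dithered branches.

**Lemma 5.** *Let $u$ be measurable. Suppose that on some interval $(t-h,t]$,*
$$u_s\in\{P_1(s)+\lambda_1(s)w_s,\ P_2(s)+\lambda_2(s)w_s\},$$
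*where $P_j,\lambda_j$ are Lipschitz and $\lambda_1(t),\lambda_2(t)>0$. Then the test passes at $t$.*

*Proof.* Put
$$\gamma_*^2=\inf_{\|\beta\|=1,\ b_1,b_2\in\mathbb R}\ \int_0^1\min_{j=1,2}(\beta\cdot\Gamma(s)-b_j)^2\,ds .$$
Clipping the $b_j$ to $[-1,1]$ does not increase the integral, so the infimum is attained. It is positive, because $\beta\cdot\Gamma$ is continuous and nonconstant and therefore takes more than two values.

Use Lemma 3 and the bound $h_n\le A_n/n$. On $[t-h_n,t]$, branch $j$ equals
$$p_{j,n}+\lambda_j(t)A_n\Gamma(s/h_n)+O(A_n/n)$$
for a constant vector $p_{j,n}$. Let $\underline\lambda=\min_j\lambda_j(t)$. For a unit vector $\beta$, put $b_j=\beta\cdot(\bar u_n-p_{j,n})/(\lambda_j(t)A_n)$. Whichever branch is used at time $s$,
$$|\beta\cdot(u_s-\bar u_n)|\ge\underline\lambda A_n\min_j|\beta\cdot\Gamma(s/h_n)-b_j|-CA_n/n .$$
The window is one full period of $\Gamma(\cdot/h_n)$. Taking root mean squares and minimizing over $\beta$ gives $\sigma_n\ge(\underline\lambda\gamma_*-C/n)A_n$. Since $A_n/h_n=n!$, the test passes. ∎

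For a given mode, let $\Omega$ be the set where (F) holds. It is open because $\mathcal D$ is. Write $q(t,x)$ for the true data, and define on $\Omega$
$$\kappa(t,x)=(1-\chi)\nu+\chi\,u_{corr}(q(t,x),w_t),\qquad \kappa_0(t,x)=(1-\chi)\nu+\chi w_t . \tag{13}$$
By Lemma 2, both maps have the form $P(t,x)+\Lambda(t,x)w_t$ with $P,\Lambda$ locally Lipschitz. In both cases $\Lambda>0$ wherever $\chi>0$.

**Lemma 6.** *Let $(x,u)$ satisfy (1), with $u$ measurable and locally bounded. Let $T_k<T\le T_{k+1}$, and suppose that $x_t\in\Omega$ on $[T_k,T]$. Then $u$ obeys Algorithm 1 on $(T_k,T]$ if and only if $u_t=\kappa(t,x_t)$ on $(T_k,T]$.*

*Proof.* By Lemma 4, the output of the algorithm at time $t$ is $\kappa(t,x_t)$ if the test passes, and $\kappa_0(t,x_t)$ otherwise. So under either of the two conditions in the statement, $u_s\in\{\kappa(s,x_s),\kappa_0(s,x_s)\}$ throughout $(T_k,T]$.

If $\chi(z_t)=0$, the two possible outputs coincide. If $\chi(z_t)>0$, Lemma 5 applies because $x$ is Lipschitz, so the test passes. Under either condition, the output is therefore $\kappa(t,x_t)$ for every $t\in(T_k,T]$, which proves both implications. ∎

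*Proof (Theorem 2).* Suppose that the solution is unique up to $T_k$ and that $x_{T_k}\in\mathcal S_c$. This holds for $k=0$. The equation
$$\dot x=f(x)+g(x)\kappa(t,x) \tag{14}$$
is continuous in $t$ and locally Lipschitz in $x\in\Omega$. It therefore has a unique maximal solution from $x_{T_k}$.

If $\phi_i(x)\le\theta$, then $\chi=1$ and the term containing $\zeta$ in $\Delta_i$ vanishes. So Lemma 2 gives
$$a_i(x)+B_i(x)\kappa(t,x)>\eta. \tag{15}$$
By Lemma 1, the solution of (14) stays in the closed set $\mathcal S_c\subset\Omega$. Hence it reaches $T_{k+1}$ unless $\|x_t\|\to\infty$ first.

By Lemma 6, this trajectory with $u_t=\kappa(t,x_t)$ is a closed-loop solution. Conversely, every closed-loop solution solves (14) until it first leaves the open set $\Omega$. It therefore coincides with this trajectory and never leaves. Induction on $k$ proves existence and uniqueness.

The action is continuous on each $(T_k,T_{k+1}]$, so (15) gives the derivative bound in part 1, and Lemma 1 gives (10). Part 2 follows from (13) and Lemma 2. Part 3 follows from the form of $\kappa$ and Lemma 3, since $h\le C\omega(h)$ on bounded ranges. ∎

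### B. Proof of Theorem 1

Suppose that $u$ is Lipschitz on such an interval, and take $t_1<t_*<t_2$ inside it. On $[t_1,t_2]$, the function $z$ is continuously differentiable with $\dot z\ge\eta$. It therefore has a Lipschitz inverse $T:[z_{t_1},z_{t_2}]\to[t_1,t_2]$, which we extend to $\mathbb R$ by constants. By Lemma 1, $z_t\le z_{t_1}$ for $t\le t_1$, and $z_t\ge z_{t_2}$ for $t\ge t_2$.

On $[t_1,t_2]$, the action satisfies $a+Bu_t\ge\eta$, and $u^*$ is the point of least norm that does so. Hence $\|u_t\|\ge\|u^*(t,x_t)\|>\epsilon$ there.

The vectors $B(x_{t_*})$ and $u_{t_*}$ are nonzero, and $p\ge2$. So there is a smooth map $Q:\mathbb R\to SO(p)$ that equals the identity outside $(z_{t_1},z_{t_2})$ and satisfies $B(x_{t_*})Q(z_{t_*})u_{t_*}<0$. Define
$$\tilde g(x)=g(x)Q(\phi(x)),\qquad \tilde f(x)=f(x)+\big(g(x)-\tilde g(x)\big)u_{T(\phi(x))}.$$
These functions are locally Lipschitz. Since $\tilde B=BQ(\phi)$ has the same norm as $B$, the new system lies in $\mathcal P$.

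Along the given solution, $\tilde f+\tilde gu_t=f+gu_t$. For $t\in(t_1,t_2)$ this holds because $T(z_t)=t$, and for other $t$ because $Q(z_t)$ is the identity. So the same pair $(x,u)$ is a closed-loop solution for the new system.

For $t$ near $t_*$, however, $\tilde a(x_t)=\dot z_t-\tilde B(x_t)u_t>\eta$. The model-based filter of the new system therefore returns $0$, while $\|u_t\|>\epsilon$. This contradicts the hypothesis. ∎

### C. Proofs of the Corollaries

*Proof (Corollary 1(a)).* Use $\dot x$ in place of $\dot z$ in (7). The proof of Lemma 4 then shows that the estimates converge to $(f(x_t),g(x_t))$. The data $q$ are a continuous function of $\tilde q=(\nu,x,f(x),g(x))$. Let $\tilde{\mathcal D}$ be the open preimage of $\mathcal D$.

Call a pair $(P,\lambda)$ with $\lambda>0$ *admissible* at $\tilde q$ if, for all $\|w\|\le r$, the action $u=P+\lambda w$ has three properties:

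- it lies in $\mathcal U$;
- it is within $\epsilon$ of $K^0$;
- it satisfies $a_i+B_iu>\eta$ for all $i$ with $\phi_i(x)\le\theta$.

The admissible pairs form a convex set. Lemma 2, applied with tolerance $\epsilon/2$, gives an admissible pair at each point of $\tilde{\mathcal D}$. That pair remains admissible nearby. Indeed, $K^0$ is continuous, being the uniform limit of $K^\mu$ by (12), and indices with $\phi_i(x)>\theta$ keep that property nearby.

A smooth partition of unity now gives a smooth admissible selection $(P,\lambda)$ on $\tilde{\mathcal D}$, which does not depend on the system. Use $P+\lambda w$ in place of $u_{corr}$. Then $\kappa$ still has the form stated after (13) and satisfies (15), so Lemma 6 and the proof of Theorem 2 apply unchanged. ∎

*Proof (Corollary 1(b)).* For $k\le\ell-2$ we have $L_g\psi_k=0$, so $\frac{d}{dt}\big(e^t\psi_k(x_t)\big)=e^t\psi_{k+1}(x_t)$. The signal fed to the algorithm is thus $\psi_{\ell-1}(x_t)$, and for $t>0$ it can be computed from left derivatives of $z$. Theorem 2, applied to the barrier $\psi_{\ell-1}$, gives $\psi_{\ell-1}(x_t)\ge0$. Downward induction on $k$ gives $\psi_0(x_t)\ge0$. ∎

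*Proof (Corollary 2).* Each held action defines a mode, so Theorem 2 with $c=\theta$ gives safety. The dither is $T_s$-periodic. On every period, the state therefore solves the same equation (14), with $\nu^{(n)}$ as a parameter. Its time-$T_s$ map is continuous in the initial state and the parameter. ∎

### D. Proof of Theorem 3

On the compact set $\mathcal S_{c'}$, the maps $\kappa$ and $\kappa_0$ are bounded and Lipschitz in $x$, uniformly in $t$. By Lemma 2 and compactness in $(x,w)$, the left side of (15) is at least $\eta+\gamma$ on $\mathcal S_{c'}\cap\{\phi_i\le\theta\}$, for some $\gamma>0$.

The action on $(k\tau,(k+1)\tau]$ is determined by the solution up to $k\tau$. It is measurable, because the test is a limit condition on continuous functions of time. So the solution exists and is unique, step by step, until $\min_i z_i$ first reaches $c'$. Until then $\|\dot x\|\le C$. We claim that, also until then,
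$$\|u_t-\kappa(t,x_t)\|\le C\tau\qquad\text{for } t>\tau. \tag{16}$$

If the test passes at $t-\tau$, then $u_t=\kappa(t,x_{t-\tau})$ by Lemma 4, and (16) follows.

Suppose that the test fails, so that $u_t=\kappa_0(t,x_{t-\tau})$. Since $u=w$ on $[0,\tau]$, Lemma 5 forces $t-\tau>\tau$. Now apply Lemma 5 at time $t-\tau$ to the branches $\kappa(s,x_{s-\tau})$ and $\kappa_0(s,x_{s-\tau})$. It forces $\chi(z_{t-2\tau})=0$, and hence $\chi(z_{t-\tau})\le C\tau$. So $\kappa_0$ and $\kappa$ differ by at most $C\tau$ at $(t,x_{t-\tau})$, and (16) follows again.

For small $\tau$, the bound (16) and the margin $\gamma$ give (2) for almost every $t>\tau$. On $[0,\tau]$, each $z_i$ changes by at most $C\tau$. Lemma 1 now gives the stated lower bound. That bound exceeds $c'$ when $\tau$ is small, so the solution is global. Convergence follows from (16), (14) and Grönwall's inequality. ∎

### E. Proof of Theorem 4

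Clearly 3 implies 1. Put $H(x)=\max_{u\in\mathcal U}(a(x)+B(x)u)$, which is locally Lipschitz.

*1 implies 2.* Suppose that $\phi(\bar x)=\theta$ and $H(\bar x)<0$. On a ball of some radius $2L$ about $\bar x$, we have $H\le-\gamma<0$, and all speeds are at most some $C$. Since $\nabla\phi(\bar x)\ne0$, there is $x_0$ within distance $L$ of $\bar x$ with $0<\phi(x_0)-\theta<\gamma L/C$. Under any action, the state stays in the ball for time $L/C$. During that time $\phi$ falls below $\theta$, contradicting 1.

*2 implies 3.* By compactness, $\|\nabla\phi\|$ is bounded away from zero on a layer $\{\theta\le\phi\le\theta+\rho'\}$. Following $-\nabla\phi/\|\nabla\phi\|^2$ shows that $\operatorname{dist}(x,\{\phi=\theta\})\le C(\phi(x)-\theta)$ in the layer. By boundedness, the same holds on all of $\mathcal S_\theta$ with a larger $C$. Hence $H\ge-L(\phi-\theta)$ on $\mathcal S_\theta$ for some $L$.

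Condition (F) holds vacuously on $\{\phi>\theta\}$. There, $(u,L)$ is feasible in (4) for some $u\in\mathcal U$. So (12) gives
$$|\zeta^\mu|\le Z:=\operatorname{diam}\mathcal U+L+\epsilon.$$
By Lemma 2, the solution of (14) satisfies $\dot z\ge-Z(z-\theta)$ whenever $\theta<z\le\theta+\rho/2$. Therefore
$$z_t-\theta\ge\min\{z_0-\theta,\rho/2\}\,e^{-Zt}.$$
On each bounded time interval, the solution thus stays in a compact subset of $\{\phi>\theta\}\subset\Omega$, so it is global. By Lemma 6, it is the unique closed-loop solution. ∎

### F. Proof of Theorem 5

Where $\alpha_i>0$, we have $\chi=1$ and $u=\xi$. So $y=\min_iY_i(t,x,\xi)$, where
$$Y_i(t,x,v)=1-\alpha_i+\alpha_i\,(a_i(x)+B_i(x)v-\eta).$$
Between nominal switches, the closed loop is a locally Lipschitz differential equation in $(x,\xi)$ on $\{y>0\}$. Since $y_0=1$, it has a unique maximal solution. The value $\xi_t$ is a weighted average of $0$ and past saturated values of $V$. Hence $\xi_t\in\mathcal U$, $u_t\in\mathcal U$, and $\|\xi_t\|\le\max_{s\le t}N_s^{1/4}$.

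If $z_{i,t}\le\theta$ and $t+\|z_t-z_0\|\ge t_0$, then $\alpha_i=1$, and $y>0$ gives $\dot z_{i,t}>\eta$. Apply Lemma 1 first from time $0$, with threshold $\min\{\theta,z_{i,0}-t_0\}$ and rate $0$. Then apply it from time $t_0$, with threshold $\theta$ and rate $\eta$. This gives (11), so the state stays in $\mathcal S_c$. It remains to bound $N$.

*Step 1: finitely many actions suffice.* At each $x\in\mathcal S_c$, the hypothesis and density give some $v_k$ with $a_i+B_iv_k>\eta$ for all $i$ with $\phi_i(x)\le\theta+\rho$. For the other indices, $\alpha_i=0$ near $x$. By compactness, there are $k_0$ and $\gamma,L>0$ such that every $x\in\mathcal S_c$ has an index $k\le k_0$ with
$$Y_i(t,x',v_k)\ge\gamma\quad\text{for all } i,\ t, \text{ and all } x'\in\mathcal S_c \text{ with }\|x'-x\|\le L. \tag{17}$$
Put $J=2^{k_0+1}$. For each $k\le k_0$, every half-open interval of length $J$ in $(0,\infty)$ contains an integer $n$ with $V(n)=v_k$.

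*Step 2: a good action is met shortly before $N$ peaks.* Let $\bar N$ be large, and suppose that $N$ first reaches $\bar N$ at time $t_1$. Constants below depend on neither $\bar N$ nor $t_1$. On $[0,t_1]$, we have $\|\xi\|\le\bar N^{1/4}$ and $\|\dot x\|\le C\bar N^{1/4}$. So for fixed $v$ with $\|v\|\le\bar N^{1/4}$, the map $t\mapsto Y_i(t,x_t,v)$ is $C\bar N^{1/2}$-Lipschitz there.

Take the index $k$ that (17) assigns to $x_{t_1}$. Choose an integer $n$ with
$$(1+t_1)\bar N-J\le n<(1+t_1)\bar N,\qquad V(n)=v_k.$$
Put $t_2=(t_1-(J+1)/\bar N)_+$. The phase $(1+t)N_t$ exceeds $n$ at $t_1$. It is below $n$ at $t_2$: it is at most $(1+t_1)\bar N-J-1$ if $t_2>0$, and it equals $1$ if $t_2=0$. Let $t_*\in(t_2,t_1)$ be the first time after $t_2$ at which the phase equals $n$.

For large $\bar N$, we have
$$N_{t_*}=\frac{n}{1+t_*}\ge\bar N-J\ge\frac{\bar N}{2},\qquad \|x_{t_*}-x_{t_1}\|\le C(J+1)\bar N^{-3/4}\le L.$$
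The saturation is then inactive at $t_*$, so $\dot\xi_{t_*}=N_{t_*}(v_k-\xi_{t_*})$.

*Step 3: contradiction.* Write $y_i(t)=Y_i(t,x_t,\xi_t)$, and choose $i$ with $y_i(t_*)=y_{t_*}=(1+t_*)/n$. For $t\in[t_2,t_*)$, we have $y_i(t)\ge y_t>(1+t)/n$. Hence
$$\frac{y_i(t_*)-y_i(t)}{t_*-t}<\frac1n\le1 .$$
On the other hand, $Y_i$ is affine in its last argument. Varying that argument and the other two separately, and using (17), we get
$$\liminf_{t\uparrow t_*}\frac{y_i(t_*)-y_i(t)}{t_*-t}\ge N_{t_*}\big(Y_i(t_*,x_{t_*},v_k)-y_{t_*}\big)-C\bar N^{1/2}\ge\frac{\gamma\bar N}{2}-1-C\bar N^{1/2}.$$
The two bounds are incompatible for large $\bar N$.

So $N<\bar N$ throughout, which gives $y>1/\bar N$, $\|\xi\|\le\bar N^{1/4}$ and $\|\dot\xi\|\le2\bar N^{5/4}$. The solution is therefore global. ∎

### G. Bicycle Dynamics Example

The yaw model used as an example in [1] has lateral velocity $x_1$, yaw rate $x_2$ and one steering input:
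$$\dot x=Ax+bu,\qquad A\in\mathbb R^{2\times2},\quad b\in\mathbb R^2,\quad b_2\ne0 .$$
Its input matrix has rank $1<d$, so the rank hypothesis of [1, Thm. III.2] fails.

Take $\mathcal U=\mathbb R$, $\phi=1-x_2^2$ and $\theta<1$. Then $B=-2b_2x_2\neq0$ on $\{\phi\le\theta\}$, so (F) holds for every $\eta$. By (10), $x_2$ stays bounded. In each mode, $x_1-(b_1/b_2)x_2$ obeys a linear equation driven only by $x_2$, so there is no finite escape. Theorem 2 thus gives forward persistence for every $\eta>0$ with all six coefficients unknown, even if the steering reverses while the state is on the boundary.
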